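\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsfonts}
\allowdisplaybreaks
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{assum}{Assumption}
\newtheorem{rem}{Remark}
\newenvironment{pf}{\begin{IEEEproof}}{\end{IEEEproof}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\e}{\mathrm{e}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\PP}{\mathbb{P}}

\begin{document}
\title{How Many Gains Does Gain Scheduling Need?\\ Tables of Size $\exp(\Theta(M^2))$ for $2\times2$ Linear Hyperbolic PDEs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines, up to a constant in the exponent, how many boundary controllers are needed so that every frozen $2\times2$ linear hyperbolic system with couplings of $\mathcal C^1$ norm at most $M$ is stabilized by one of them. The speeds and the reflection coefficients are fixed, with $q\ne0$ and $|\rho q|<1$. For large $M$ the number is $\exp(\Theta(M^2))$. The upper bound is attained by static gains of size $O(M^3)$, at any fixed decay rate below that of the backstepping target system. The lower bound holds for finite-dimensional linear time-invariant controllers of arbitrary order and gain that measure the whole state. In contrast, approximating all the backstepping gains of the same class within a fixed error takes at least $\exp(\e^{cM})$ gains. For sufficiently slowly varying couplings, the table yields an exponentially stabilizing event-triggered scheduler that sends $O(M^2)$ bits per event. The table is obtained by a random construction, and no fast method for searching it is claimed.
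\end{abstract}

\section{Introduction}
Hyperbolic Partial Differential Equations (PDEs) model canals, pipelines and traffic~\cite{BC}. For $2\times2$ systems, backstepping produces a stabilizing boundary gain from the solution of kernel equations~\cite{VKC}, and it extends to coefficients that depend on time~\cite{CHOS}. Event-triggered gain scheduling avoids time-dependent kernels: it freezes the coefficients at each event and applies a gain designed for the frozen plant~\cite{KEK}. Zhang, Auriol, Espitia and Yu~\cite{ZAEY} combine this mechanism, for $2\times2$ systems, with a neural operator that approximates the kernels, in the line of~\cite{BSK,WDK}.

The neural operator plays the part of the lookup table of classical gain scheduling. This raises the question of how large the table has to be. Equivalently, how many bits must pass from the block that measures the couplings to the block that applies the gain? The analyses in~\cite{ZAEY,BSK,WDK} deduce stability from uniform approximation of the kernels. We show that this route costs exponentially many bits in the size $M$ of the couplings, while stabilization itself costs $\Theta(M^2)$ bits.

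Finite coverings of an uncertainty set by controllers are known from multiple-model adaptive control~\cite{And}. Few bounds on their size are available; see the review in~\cite{PS}. Fu~\cite{Fu} obtained a tight count for a class of finite-dimensional plants, and Preiss and Sukhatme~\cite{PS} found matching bounds for suboptimal control of scalar plants. Bit counts for operator learning~\cite{Lan} concern approximation of a given operator, whereas here any stabilizing gain is acceptable. We know of no earlier matching bounds for a class of PDEs.

\textbf{Contributions.}
Fix the speeds and the reflection coefficients, with $q\neq0$ and $|\rho q|<1$, and let $M$ be large.
\begin{enumerate}
\item A table of $\e^{CM^2}$ static gains, each of size $O(M^3)$, contains a stabilizing gain for every frozen plant with couplings of $\mathcal C^1$ norm at most $M$ (Theorem~\ref{th:up}).
\item No table with fewer than $\e^{cM^2}$ entries does so, even if the entries are linear time-invariant controllers of any finite order (Theorem~\ref{th:low}).
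\item Under a slow-variation condition, the table gives a stable event-triggered scheduler with a positive dwell time (Theorem~\ref{th:et}).
\item The backstepping gains of the class reach size $\e^{cM}$, and approximating all of them takes at least $\exp(\e^{cM})$ entries (Proposition~\ref{pr:bs}).
\end{enumerate}
For the upper bound we assign a closed-loop characteristic function that is exponentially small at low frequencies, which removes the exponential growth of the kernels. We then use random coding, in the manner of Shannon. For the lower bound we use the propagation delay between the actuator and an unstable region. Complex analysis has long served to prove limitations caused by delay~\cite{FL} and obstructions to simultaneous stabilization~\cite{Blo}. Here it is combined with an averaging argument, in the spirit of value distribution theory, that makes the estimates independent of the controller.

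Section~\ref{sec:pro} defines the table sizes and Section~\ref{sec:pre} collects estimates for frozen plants. Sections~\ref{sec:up} and~\ref{sec:low} prove the two bounds. Section~\ref{sec:et} returns to time-varying couplings, Section~\ref{sec:ex} works out an example for backstepping gains, and Section~\ref{sec:con} lists open points.

\textbf{Notation.}
We write $\|\cdot\|$ for the $L^2$ norm, $\|f\|_{\mathcal C^1}=\|f\|_\infty+\|f'\|_\infty$, and $\widehat f$ for the Laplace transform. For $w=(u,v)$ and $F=(F_1,F_2)$, the pairing $\inner Fw=\int(F_1u+F_2v)$ is bilinear. Positive constants $c,C$ may change from line to line. They depend only on $\lambda,\mu,q,\rho$ and on the rate $\nu$ fixed below, and so does the meaning of ``large''.

\section{Problem formulation}\label{sec:pro}
The plant is that of~\cite{ZAEY}. For $t\ge0$ and $x\in[0,1]$,
\begin{equation}\label{eq:sys}
\begin{aligned}
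\partial_tu+\lambda(x)\partial_xu&=\sigma^+(t,x)v, & u(t,0)&=qv(t,0),\\
\partial_tv-\mu(x)\partial_xv&=\sigma^-(t,x)u, & v(t,1)&=\rho u(t,1)+U(t).
\end{aligned}
\end{equation}
\begin{assum}\label{as}
The speeds $\lambda,\mu\in\mathcal C^1([0,1])$ are positive, $q\ne0$, and $|\rho q|<1$.
\end{assum}
This assumption holds throughout. Until Section~\ref{sec:et} the couplings are frozen, that is, independent of $t$, and they belong to
\[
\mathcal A_M=\{\sigma=(\sigma^+,\sigma^-):\ \|\sigma^+\|_{\mathcal C^1}+\|\sigma^-\|_{\mathcal C^1}\le M\}.
\]
A \emph{static gain} is a real $F\in L^2(0,1)^2$, applied as $U=\inner Fw$. A \emph{dynamic controller} has the form
\begin{equation}\label{eq:dyn}
\dot X_c=A_cX_c+B_cw,\qquad U=C_cX_c+\inner Fw,
\end{equation}
where $X_c$ has any finite dimension and $B_c$ is a bounded operator on $L^2(0,1)^2$. Such closed loops define strongly continuous semigroups, by the method of characteristics.

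Let $N(M)$ be the least number of static gains such that each $\sigma\in\mathcal A_M$ is exponentially stabilized in $L^2$ by at least one of them. Define $N_{\rm dyn}(M)\le N(M)$ in the same way with dynamic controllers. Our objective is to prove that, for large $M$,
\begin{equation}\label{eq:main}
cM^2\le\ln N_{\rm dyn}(M)\le\ln N(M)\le CM^2 .
\end{equation}
Put $\tau=\int_0^1(1/\lambda+1/\mu)\,dx$ and fix $\nu>0$ with $|\rho q|\e^{\nu\tau}<1$. Thus $\nu$ is any rate below the decay rate of the backstepping target system in~\cite{ZAEY}.

\section{Preliminaries on frozen plants and Gaussian measures}\label{sec:pre}
\subsection{Characteristic function}
Use the coordinate $y=\int_0^x(1/\lambda+1/\mu)\in[0,\tau]$, and set
\[
\kappa=\frac{\lambda}{\lambda+\mu},\qquad p=(1-\kappa)\sigma^+,\qquad r=\kappa\sigma^-,\qquad h(y)=\int_y^\tau\kappa .
\]
The equations become $(1-\kappa)u_t+u_y=pv$ and $\kappa v_t-v_y=ru$. Let $\tau_2=h(0)$ and $\tau_1=\tau-\tau_2$. From now on pairings are integrals in $y$, with the Jacobian absorbed in the gain. The norms that we use change only by bounded factors.

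Let $\mathcal B_m$ be the set of real pairs $(p,r)$ on $[0,\infty)$ that vanish on $[2\tau,\infty)$ and satisfy $\|p\|_{\mathcal C^1},\|r\|_{\mathcal C^1}\le m$. Every element of $\mathcal A_M$ extends to an element of $\mathcal B_{CM}$. Conversely, a pair of $\mathcal C^1$ norm at most $cM$ on $[0,\tau]$ comes from $\mathcal A_M$.

The solutions proportional to $\e^{st}$ that satisfy the condition at $y=0$ are the multiples of $\e^{st}\Psi(y,s)$, where $\Psi=\e^{-sh(y)}(a,b)$ and
\begin{equation}\label{eq:ode}
a_y=-sa+pb,\qquad b_y=-ra,
\end{equation}
with $(a,b)(0,s)=(q,1)$. The characteristic function of a static gain is the entire function
\[
\chi_F(s)=b(\tau,s)-\rho a(\tau,s)-\inner F{\Psi(\cdot,s)} .
\]

\begin{lem}\label{lm:ode}
Let $m\geq1$, let the real functions $p,r$ have $\mathcal C^1([0,2\tau])$ norms at most $m$, and let $\Phi(y,\eta,s)$ be the transition matrix of~\eqref{eq:ode}. There is a constant $\Lambda\ge4$ with the following properties.
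\begin{enumerate}
\item[(a)] $|\Phi|\le\e^{(m+|\re s|)|y-\eta|}$ for all $s$, and $|\Phi|\le\e^{m(y-\eta)}$ if $\re s\ge0$ and $y\ge\eta$. This part needs only $|p|,|r|\le m$.
\item[(b)] $|\Phi|\le C\e^{C|\re s|}$ if $|s|\ge\Lambda m$.
\item[(c)] If $|s|\ge\Lambda m$ and $\re s\ge0$, the solution that starts from $(0,1)$ at $y=0$ satisfies $b\ne0$ and $|a/b|\le Cm/|s|$.
\end{enumerate}
\end{lem}
\begin{pf}
Part (a) follows by differentiating $|a|^2+|b|^2$. For $|s|\ge4m$, the matrix of~\eqref{eq:ode} has eigenvalues and eigenvectors
\[
\gamma_1=-\frac s2\Big(1+\sqrt{1-4pr/s^2}\Big),\qquad\gamma_0=\frac{pr}{\gamma_1},\qquad
S=\begin{pmatrix}1&-p/\gamma_1\\-r/\gamma_1&1\end{pmatrix}.
\]
Here $|\gamma_1|\ge|s|/2$, $|S-I|\le2m/|s|$ and $|S_y|\le Cm/|s|$. Since $pr$ is real, $\re\gamma_0=pr|\gamma_1|^{-2}\re\gamma_1$, and the factor has modulus at most $1/4$. As $\gamma_0+\gamma_1=-s$, we get $|\re\gamma_i|\le\frac43|\re s|$, and $\re(\gamma_1-\gamma_0)\le0$ when $\re s\ge0$.

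The vector $(\xi_1,\xi_0)=S^{-1}(a,b)$ solves $\xi_y=(\operatorname{diag}(\gamma_1,\gamma_0)+O(m/|s|))\xi$. Gronwall's inequality gives (b). In case (c), the ratio $\zeta=\xi_1/\xi_0$ satisfies $|\zeta(0)|\le2m/|s|$ and $|\zeta|_y\le C(m/|s|)(1+|\zeta|^2)$. For large $\Lambda$ it therefore stays $O(m/|s|)$ on $[0,2\tau]$. Applying $S$ gives (c).
\end{pf}
The constant $\Lambda$ may be increased without changing $C$, and we do so when needed.

\subsection{A stability test}
\begin{prop}[{\cite[Proposition 2.1]{HS}}]\label{pr:hs}
Let a strongly continuous semigroup on a Hilbert space satisfy $\|S(t)\|\le L_0\e^{\omega_0t}$ with $\omega_0>-\nu$. If the resolvent of its generator is bounded by $L_1$ on $\re s\ge-\nu$, then $\|S(t)\|\le L_0(1+2L_0L_1(\omega_0+\nu))\e^{-\nu t}$.
\end{prop}

Denote the line $\re s=-\nu$ by $\mathsf L$.
\begin{lem}\label{lm:stab}
Let $(p,r)\in\mathcal B_m$, $m\ge1$ and $\|F\|\le\e^m$. Suppose that $|\chi_F|\ge\e^{-C_*m}$ on $\re s\ge-\nu$. Then $\|w(t)\|\le\e^{Cm-\nu t}\|w(0)\|$, where $C$ also depends on $C_*$.
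\end{lem}
\begin{pf}
Since $\rho^2<q^{-2}$, the energy $E=\int(q^{-2}(1-\kappa)|u|^2+\kappa|v|^2)$ satisfies $\dot E\le CmE+C|U|^2$. So we may take $L_0=C$ and $\omega_0=C(m+\|F\|^2)$.

To solve the resolvent equation with datum $f$, let $w_f=(u_f,v_f)$ solve the differential equations with zero values at $y=0$. The unique solution is
\[
w_f-\frac{v_f(\tau)-\rho u_f(\tau)-\inner F{w_f}}{\chi_F(s)}\,\Psi(\cdot,s).
\]
By Lemma~\ref{lm:ode}(a), the resolvent is bounded on $-\nu\le\re s\le\omega_0+1$, and its norm on $\mathsf L$ is at most $\e^{Cm}$. It is also bounded on $\re s\ge\omega_0+1$. The maximum principle for bounded holomorphic functions allows $L_1=\e^{Cm}$ in Proposition~\ref{pr:hs}.
\end{pf}

\subsection{Gaussian inequalities}
Define a random gain by
\begin{equation}\label{eq:W}
W_i(y)=m^2(Z_i+B_i(y)),\qquad i=1,2,
\end{equation}
with independent standard normal variables $Z_i$ and Brownian motions $B_i$. We use \v Sid\'ak's inequality and the Cameron--Martin shift inequality.
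\begin{prop}[\cite{Sid,LS}]\label{pr:g}
(a) For a countable centered jointly Gaussian family of real variables, $\PP(|Y_j|\le t_j\text{ for all }j)\ge\prod_j\PP(|Y_j|\le t_j)$.

(b) For $F\in H^1(0,\tau)^2$ and a Borel set $\mathcal E=-\mathcal E$ of continuous gains,
\[
\PP(W-F\in\mathcal E)\ge\exp\Big(-\frac{|F(0)|^2+\|F'\|^2}{2m^4}\Big)\PP(W\in\mathcal E).
\]
\end{prop}

\section{A table of static gains}\label{sec:up}
\subsection{Target characteristic function}
Let $\tau_0=\min(\tau_1,\tau_2)$. Fix $C_2\ge\max(1,2/\tau_0)$ so large that
\[
4\delta:=1-|\rho q|\e^{\nu\tau+4\nu/C_2}>0 .
\]
A constant $C_1\ge\Lambda$ will be fixed in the proof of Lemma~\ref{lm:gain}. Set $n=\lceil C_1m\rceil$, $\Omega=C_2n$, and
\[
H(s)=\Big(\frac{s+\Omega}{s+4\Omega}\Big)^n=1+\widehat g(s).
\]
The function $g$ is a real polynomial times $\e^{-4\Omega t}$.

\begin{lem}\label{lm:H}
For large $m$ the following hold.
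\begin{enumerate}
\item[(a)] On $\re s\ge0$ we have $|H|\le1$ and $|H-1|\le Cm^2/|s|$. If also $|s|\le\Omega$, then $|H|\le2^{-n}$.
\item[(b)] On $\re s\ge-\nu$ we have $|H|\ge c4^{-n}$. For $s=-\nu+i\omega$,
\[
|H(s)|\ge c\exp\Big(-\frac{Cm^3}{m^2+\omega^2}\Big),\qquad|H(-s)|\le\e^{4\nu/C_2}|H(s)|.
\]
\item[(c)] $\|g\|\le Cm$, $\|g'\|\le Cm^3$, and $\int_{\tau_0}^\infty|g|\e^{\nu t}dt\le Cm\e^{-2n}$.
\end{enumerate}
\end{lem}
\begin{pf}
Write $H=\zeta^n$ with $\zeta=1-3\Omega/(s+4\Omega)$, and put $J=3n\Omega\le Cm^2$. On $\re s\ge-\Omega$ we have $|\zeta|\le1$. Hence
\[
|\widehat g|\le\min\Big(2,\frac J{|s+4\Omega|}\Big),\qquad
|(s+4\Omega)\widehat g+J|=3\Omega\Big|\sum_{k=0}^{n-1}(\zeta^k-1)\Big|\le J\min\Big(2,\frac J{|s+4\Omega|}\Big).
\]
Also $|\zeta|\le1/2$ on the half-disc in (a), which proves (a). Since $g(0)=-J$, the second expression is the transform of $g'+4\Omega g$. Plancherel's theorem gives $\|\e^{\Omega t}g\|\le CJ^{1/2}$ and $\|g'+4\Omega g\|\le CJ^{3/2}$. These imply (c), because $\Omega\tau_0\ge2n$.

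For (b), we have $|\zeta|\ge1/4$ on $\re s\ge0$, and $|H(i\omega)|^{-2}=(1+15\Omega^2/(\Omega^2+\omega^2))^n$. Moreover $|H'/H|\le2n/\Omega=2/C_2$ on $\re s\ge-\Omega/2$. Integrate this bound horizontally and use $|H(\bar s)|=|H(s)|$.
\end{pf}

\subsection{A stabilizing gain of polynomial size}
\begin{lem}\label{lm:gain}
For large $m$ and every $(p,r)\in\mathcal B_m$, there is a real gain $F_*$ with
\[
\|F_*\|_{H^1}\le Cm^3,\qquad|\chi_{F_*}-H|\le(1-3\delta)|H|\quad\text{on }\mathsf L .
\]
\end{lem}
\begin{pf}
We solve the kernel equations with the source $g$ and estimate their solution in the frequency domain.

\emph{Step 1: kernel equations with a source.}
For $y,t\ge0$ consider
\begin{equation}\label{eq:ker}
\begin{aligned}
\alpha(y,t)&=r(y+t)+\int_0^t(r\beta)(y+t-\xi,\xi)\,d\xi,\\
\beta(y,t)&=g(t)+q\alpha(0,t)+\int_0^yp(\eta)\alpha(\eta,t)\,d\eta .
\end{aligned}
\end{equation}
Eliminating $\beta$ leaves a Volterra equation in $t$ with bounded kernel. It has a unique continuous solution, which grows at most exponentially, and $\alpha=0$ for $y\ge2\tau$. The formulas show successively that $\beta_y$ is continuous, that $\alpha$ is $\mathcal C^1$, and that $\beta$ is $\mathcal C^1$. Thus
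\[
\alpha_t-\alpha_y=r\beta,\qquad\beta_y=p\alpha,\qquad\alpha(y,0)=r(y),\qquad\beta(0,t)=q\alpha(0,t)+g(t).
\]
Define $G(y)=\big((1-\kappa)\alpha,\kappa\beta\big)(y,h(y))$. These equations, \eqref{eq:ode} and one integration by parts in $t$ give
\[
\frac d{dy}\Big[b+\int_0^{h(y)}\e^{-st}\big(\beta(y,t)b-\alpha(y,t)a\big)dt\Big]=-G(y)\cdot\Psi(y,s).
\]
Integrating over $[0,\tau]$, we obtain
\begin{equation}\label{eq:id}
b(\tau,s)+\inner G\Psi=H_{\tau_2}(s),\qquad\text{where }H_T(s)=1+\int_0^Tg(t)\e^{-st}dt .
\end{equation}

\emph{Step 2: estimates at fixed $y$.}
We claim that, uniformly in $y$,
\begin{equation}\label{eq:al}
\|\alpha(y,\cdot)\|_{L^2(0,\tau)}\le Cm,\qquad\|\alpha_t(y,\cdot)\|_{L^2(0,\tau)}\le Cm^2 .
\end{equation}
Let $\mathsf a_y=s\mathsf a-r\mathsf b$ and $\mathsf b_y=p\mathsf a$, with $(\mathsf a,\mathsf b)(2\tau)=(0,1)$. After the reflection $y\mapsto2\tau-y$, this is~\eqref{eq:ode} with $p$ and $r$ exchanged. By Lemma~\ref{lm:ode}(c), the ratio $z=\mathsf a/\mathsf b$ is $O(m/|s|)$ on
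\[
\mathcal D=\{\re s\ge0,\ |s|\ge\Lambda m\}.
\]
Increase $\Lambda$ so that $|qz|\le1/2$ there. For large $\re s$, the pair $(\widehat\alpha,1+\widehat\beta)$ solves the same differential equations, and $\widehat\alpha(2\tau)=0$. It is therefore a multiple of $(\mathsf a,\mathsf b)$. The condition at $y=0$ gives
\[
\widehat\alpha=HQ,\qquad Q(y,s)=\frac{z(y)}{1-qz(0)}\,\frac{\mathsf b(y)}{\mathsf b(0)},\qquad\frac{\mathsf b(y)}{\mathsf b(0)}=\exp\int_0^ypz .
\]
Hence $Q$ is holomorphic near $\mathcal D$, and $|Q|\le C\e^{Cm}$ on $\mathcal D$, with constants independent of $C_1$. On the two imaginary rays of $\partial\mathcal D$, Lemma~\ref{lm:ode}(b) improves this to $|Q|\le Cm/|s|$.

Let $Q_0=\int_y^{2\tau}\e^{-s(\eta-y)}r(\eta)d\eta$, the transform of $t\mapsto r(y+t)$. It is entire, and $|Q_0|\le Cm/(1+|s|)$ on $\re s\ge0$. The Riccati equation for $z$ reads $z=Q_0+\int_y^{2\tau}\e^{-s(\eta-y)}pz^2d\eta$. Together with Lemma~\ref{lm:H}(a), this yields
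\[
|HQ-Q_0|\le Cm^3/|s|^2\qquad(s\in\mathcal D,\ |s|\ge m^2).
\]
We may thus move the inversion contour for $HQ-Q_0$ to $\partial\mathcal D$. For the entire function $Q_0$, we then replace the semicircle $\Gamma\subset\partial\mathcal D$ by its diameter. This gives
\[
\alpha(y,t)=r(y+t)+\frac1{2\pi i}\int_\Gamma HQ\e^{st}ds+\frac1{2\pi}\int_{\mathbb R}\varphi(\omega)\e^{i\omega t}d\omega,
\]
where $\varphi(\omega)=\mathbf 1_{|\omega|\ge\Lambda m}H(i\omega)Q(y,i\omega)-Q_0(y,i\omega)$.

For $t\le\tau$, the integral over $\Gamma$ and its time derivative are at most $Cm^22^{-n}\e^{Cm}$, again with constants independent of $C_1$. Fix $C_1$ so that this is at most $1$ for large $m$. Finally, $|\varphi|\le Cm/(1+|\omega|)$ everywhere, and $|\varphi|\le Cm^3/\omega^2$ for $|\omega|\ge m^2$. So $\|\varphi\|\le Cm$ and $\|\omega\varphi\|\le Cm^2$. Plancherel's theorem proves~\eqref{eq:al}.

\emph{Step 3: estimates on the curve $t=h(y)$.}
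From~\eqref{eq:al}, \eqref{eq:ker} and Lemma~\ref{lm:H}(c), we have on $0\le t\le\tau$
\[
|\alpha|\le Cm^2,\quad|\beta_y|\le Cm^3,\quad
\big\|\sup_y|\beta|\big\|_{L^2(0,\tau)}\le Cm^2,\quad\big\|\sup_y|\beta_t|\big\|_{L^2(0,\tau)}\le Cm^3 .
\]
Since $h$ is bi-Lipschitz, $\beta(y,h(y))$ has $L^2$ norm $O(m^2)$ and $H^1$ norm $O(m^3)$. The derivative of $\alpha(y,h(y))$ is $(1-\kappa)\alpha_y-\kappa r\beta$, and
\[
\alpha_y(y,h(y))=r'(y+h(y))+\int_0^{h(y)}(r'\beta+rp\alpha)(y+h(y)-\xi,\xi)\,d\xi .
\]
The terms containing $r'$ are $O(m^3)$. The map $y\mapsto y+h(y)$ is also bi-Lipschitz, so the last term has $L^2$ norm at most $Cm^2\|\alpha\|_{L^2([0,2\tau]\times[0,\tau])}\le Cm^3$. Therefore $\|G\|_{H^1}\le Cm^3$.

\emph{Step 4: the reflection at the actuated end.}
Let $\widetilde\Psi$ correspond to the data $(1-\kappa,-r,-p,1/q)$ in place of $(\kappa,p,r,q)$. By uniqueness for the differential equations,
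\[
(\Psi_2,\Psi_1)(y,s)=q\e^{-s\tau}\widetilde\Psi(y,-s).
\]
Take $\Lambda$ and $C_1$ large enough for both sets of data. Apply Steps 1--3 to the new data and exchange the two components of the resulting gain. This gives $\widetilde G$ with $\|\widetilde G\|_{H^1}\le Cm^3$ and
\[
a(\tau,s)+\inner{\widetilde G}\Psi=q\e^{-s\tau}H_{\tau_1}(-s).
\]
For $F_*=\rho\widetilde G-G$, this identity and~\eqref{eq:id} give
\[
\chi_{F_*}(s)=H_{\tau_2}(s)-\rho q\e^{-s\tau}H_{\tau_1}(-s).
\]
By Lemma~\ref{lm:H}, $|\chi_{F_*}-H|\le(1-4\delta)|H|+Cm\e^{-2n}$ on $\mathsf L$. Since $|H|\ge c4^{-n}$ and $\e^2>4$, the last term is at most $\delta|H|$ for large $m$.
\end{pf}

\subsection{Random gains}
\begin{lem}\label{lm:rand}
For large $m$ and every $(p,r)\in\mathcal B_m$, the gain~\eqref{eq:W} satisfies
\begin{equation}\label{eq:good}
|\chi_W-H|\le(1-2\delta)|H|\ \text{ on }\mathsf L,\qquad\|W\|_\infty\le Cm^3,
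\end{equation}
with probability at least $\e^{-Cm^2}$.
\end{lem}
\begin{pf}
Let $\mathcal E$ be the symmetric set of continuous gains with $|\inner F\Psi|\le\delta|H|$ on $\mathsf L$. We first bound $\PP(W\in\mathcal E)$ and then shift by $F_*$.

\emph{Step 1: variance.}
Let $X(s)=\inner W{\Psi(\cdot,s)}$ and $V(y)=\int_y^\tau\Psi$. Then
\[
\Sigma(s)^2:=\mathbb E|X(s)|^2=m^4(|V(0)|^2+\|V\|^2).
\]
Integrate $s\Psi_1=(p\Psi_2-\partial_y\Psi_1)/(1-\kappa)$ and $s\Psi_2=(r\Psi_1+\partial_y\Psi_2)/\kappa$ over $[y,\tau]$, by parts in each term on the right. This gives $|s|\|V\|_\infty\le C\|\Psi\|_\infty+Cm\|V\|_\infty$. For large $\Lambda$, Lemma~\ref{lm:ode} now implies
\begin{equation}\label{eq:var}
\Sigma(s)\le\e^{C(m+|\re s|)}\ \text{ for all }s,\qquad\Sigma(s)\le\frac{Cm^2}{|s|}\e^{C|\re s|}\ \text{ for }|s|\ge\Lambda m .
\end{equation}

\emph{Step 2: one disc.}
Take a disc of center $s_0$ and radius $R$, and a tolerance $\varepsilon$. Suppose that $\Sigma\le x\varepsilon$ on the concentric disc of radius $4R$. Write $X=\sum_{j\geq0}X_j((s-s_0)/R)^j$. Cauchy's formula gives $(\mathbb E|X_j|^2)^{1/2}\le4^{-j}x\varepsilon$. The conditions
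\[
|\re X_j|\le2^{-j-2}\varepsilon,\qquad|\im X_j|\le2^{-j-2}\varepsilon\qquad(j\ge0)
\]
imply $|X|\le\varepsilon$ on the disc. Define the \emph{cost} of the disc as the sum of the negative logarithms of their probabilities. A standard normal variable satisfies $-\ln\PP(|Z|\le t)\le C\ln(1+t^{-2})$. So the cost is at most
\begin{equation}\label{eq:cost}
C\sum_{j\ge0}\ln(1+16x^24^{-j})\le C\min\{x^2,\ln^2(2+x)\}.
\end{equation}

\emph{Step 3: covering the line.}
Put $\omega_k=2^k\max(24,2\Lambda)m$ for $k\geq0$. Cover the part $|\im s|\le\omega_0$ of $\mathsf L$ by one disc of radius $\omega_0$, with tolerance equal to the minimum of $\delta|H|$ on that part. Here $x\le\e^{Cm}$, so the cost is $O(m^2)$.

Cover the part $\omega_k\le|\im s|\le\omega_{k+1}$ by $O(\omega_k/R_k)$ discs centered on it, of radius
\[
R_k=1+m^3/\omega_k^2+\ln^+(m^2/\omega_k),
\]
with the tolerance chosen in the same way. Since $R_k\le3m\le\omega_k/8$, the enlarged discs lie in $|s|\ge\omega_k/2\ge\Lambda m$. By~\eqref{eq:var} and Lemma~\ref{lm:H}(b), we may take $x=(m^2/\omega_k)\e^{CR_k}$. This is at most $\e^{CR_k}$ if $\omega_k\le m^2$, and at most $Cm^2/\omega_k$ otherwise. By~\eqref{eq:cost}, the total cost of these discs is at most
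\[
C\sum_{\omega_k\le m^2}\Big(\omega_k+\frac{m^3}{\omega_k}+\omega_k\ln\frac{m^2}{\omega_k}\Big)+C\sum_{\omega_k>m^2}\frac{m^4}{\omega_k}\le Cm^2 .
\]
Proposition~\ref{pr:g}(a) gives $\PP(W\in\mathcal E)\ge\e^{-Cm^2}$.

\emph{Step 4: shift.}
By Lemma~\ref{lm:gain} and Proposition~\ref{pr:g}(b), $\PP(W-F_*\in\mathcal E)\ge\e^{-Cm^2}$. This event implies the first inequality in~\eqref{eq:good}. By the reflection principle, $\PP(\|W\|_\infty>C'm^3)\le C\e^{-cC'^2m^2}$. For large $C'$ this is less than half of the preceding lower bound.
\end{pf}

\begin{thm}\label{th:up}
Under Assumption~\ref{as}, let $\nu>0$ satisfy $|\rho q|\e^{\nu\tau}<1$. For large $M$ there is a set $\mathcal F_M$ of at most $\e^{CM^2}$ continuous static gains, each with $\|F\|_\infty\le CM^3$, such that every frozen $\sigma\in\mathcal A_M$ has a gain $F[\sigma]\in\mathcal F_M$ for which
\begin{equation}\label{eq:dec}
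\|w(t)\|\le L\e^{-\nu t}\|w(0)\|,\qquad L=\e^{CM}.
\end{equation}
\end{thm}
\begin{pf}
Take $m=CM$ so that $\mathcal B_m$ contains an extension of each element of $\mathcal A_M$. If $\|F\|_\infty\le Cm^3$ and $(p,r)$ changes by $\varepsilon$ in the supremum norm, then $\chi_F$ changes by at most $\varepsilon\e^{Cm}$ on $\mathsf L$. This follows from Duhamel's formula and Lemma~\ref{lm:ode}(a). For a suitable $\varepsilon=\e^{-C'm}$, the change is at most $\delta|H|$.

Approximation by piecewise linear functions with values on a grid shows that $\mathcal B_m$ contains an $\varepsilon$-net with at most $\exp(Cm/\varepsilon)\le\exp(\e^{Cm})$ elements. Draw $N$ independent copies of $W$. By Lemma~\ref{lm:rand}, the probability that some net point has no copy satisfying~\eqref{eq:good} is at most
\[
\exp\big(\e^{Cm}-N\e^{-Cm^2}\big).
\]
This is less than $1$ for $N=\lceil\e^{C''m^2}\rceil$ with $C''$ large. Fix a successful draw, and discard the gains that violate the size bound in~\eqref{eq:good}.

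Every $(p,r)\in\mathcal B_m$ now has a gain in the table with $|\chi_F/H-1|\le1-\delta$ on $\mathsf L$. By Lemmas~\ref{lm:ode}(a) and~\ref{lm:H}(b), $\chi_F/H$ is bounded and holomorphic on $\re s\ge-\nu$. The inequality therefore holds on this half-plane, where it gives $|\chi_F|\ge c\delta4^{-n}$. Lemma~\ref{lm:stab} yields~\eqref{eq:dec}.
\end{pf}

\section{A lower bound for linear time-invariant controllers}\label{sec:low}
\subsection{A family of test plants}
In this section the letter $n$ has a new meaning. Set
\[
h_0=h(\tau/2),\qquad\ell=h_0/72,\qquad n=\lfloor\ell m/20\rfloor,\qquad q_1=1+|q|,\qquad\Lambda_1=3q_1 .
\]
Note that $2\ell<\tau/2$. Let $\psi$ be the $(n+2)$-fold convolution of $\frac m2\mathbf 1_{[0,2/m]}$. It is of class $\mathcal C^n$, with $\|\psi^{(j)}\|_\infty\le m^{j+1}$ for $j\le n$. For large $m$ it is supported in $[0,\ell]$. For $\theta\in[-1,1]^n$ define
\[
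f_\theta=\e^{-\ell m}\sum_{j=0}^{n-1}\theta_jm^{-j}\psi^{(j)},\qquad P_\theta(z)=\sum_{j=0}^{n-1}\theta_jz^j .
\]
For large $m$ we have $\|f_\theta\|_{\mathcal C^1}\le\e^{-\ell m/2}$. Also
\begin{equation}\label{eq:f}
\widehat f_\theta(s)=\e^{-\ell m}\widehat\psi(s)P_\theta(s/m),\qquad\widehat\psi(mz)=\Big(\frac{1-\e^{-2z}}{2z}\Big)^{n+2}.
\end{equation}
Fix a smooth $\zeta$ with values in $[0,1]$, equal to $1$ on $[0,\ell/2]$ and to $0$ on $[\ell,\infty)$. The test plants are
\begin{equation}\label{eq:fam}
p=m\zeta,\qquad r=m\zeta+f_\theta(\cdot-\ell).
\end{equation}
They satisfy $|p|,|r|\le m$ and have $\mathcal C^1$ norm at most $Cm$. On $[0,\ell]$ the solution $(a,b)$ does not depend on $\theta$. On $[\ell,\tau]$ we have $p=0$, so $a(y,s)=\e^{-s(y-\ell)}a(\ell,s)$. It follows that $\Psi$ is \emph{affine} in $\theta$, and that for $y\ge2\ell$
\begin{equation}\label{eq:b}
b(y,s)=b_\theta(s):=b(\ell,s)-a(\ell,s)\widehat f_\theta(s).
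\end{equation}

\begin{lem}\label{lm:fam}
For large $m$ and all $\theta,\theta'\in[-1,1]^n$:
\begin{enumerate}
\item[(a)] $|b_\theta|\le q_1\e^{2\ell m}$ on $\re s\ge0$;
\item[(b)] $|b_\theta|\ge\frac12\e^{-q_1\ell m}$ and $|b_{\theta'}/b_\theta-1|\le\e^{-\ell m/3}$ on $\re s\ge\Lambda_1m$;
\item[(c)] $b_\theta$ has at least $n$ distinct zeros in $[m,3m]$.
\end{enumerate}
\end{lem}
\begin{pf}
Part (a) is Lemma~\ref{lm:ode}(a) at $y=2\ell$. For (b), the ratio $z=a/b$ solves $z_y=-sz+p+rz^2$, and the disc $|z|\le q_1$ is invariant when $\re s\ge\Lambda_1m$. Hence $|b(\ell,s)|\ge\e^{-q_1\ell m}$. By~\eqref{eq:b}, $b_\theta=b(\ell,s)(1+O(\e^{-\ell m/2}))$.

For (c), let $s$ be real. Write $(a,b)$ as a positive multiple of $(\sin\vartheta,\cos\vartheta)$, with $\vartheta(0)=\arctan q$. Then
\[
\vartheta_y=p\cos^2\vartheta+r\sin^2\vartheta-\tfrac s2\sin2\vartheta .
\]
For $s=m$ we have $\vartheta_y\ge m/2$ on $[0,\ell/2]$. Since $p\ge0$, the angle never crosses a multiple of $\pi$ downward. So $\vartheta(\tau)\ge\ell m/4-3\pi/2$. For $s=3m$ we have $\vartheta_y<0$ whenever $\vartheta=5\pi/4$, so $\vartheta(\tau)\le5\pi/4$. As $s$ runs over $[m,3m]$, the angle $\vartheta(\tau)$ therefore takes at least $\ell m/(4\pi)-4\ge n$ values in $\pi/2+\pi\mathbb Z$.
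\end{pf}

\subsection{The plants that one controller can stabilize}
\begin{thm}\label{th:low}
Under Assumption~\ref{as}, for large $m$, every controller~\eqref{eq:dyn} stabilizes at most a fraction $\e^{-cm^2}$ of the plants~\eqref{eq:fam}, in Lebesgue measure on $[-1,1]^n$. Neither $c$ nor the threshold for $m$ depends on the controller. Consequently $N_{\rm dyn}(M)\ge\e^{cM^2}$ for large $M$, and~\eqref{eq:main} holds.
\end{thm}
\begin{pf}
We show that the plants stabilized by one controller either form a very small set or have almost the same unstable zeros. We use the following Phragm\'en--Lindel\"of principle three times.

(P) Let $D$ be holomorphic and bounded by $B$ on $\re s\ge X$. Suppose that $D=O(\e^{-h_0\re s})$ as $\re s\to\infty$, uniformly in $\im s$. Then $|D(s)|\le B\e^{-h_0(\re s-X)}$.

This is the maximum principle for the bounded function $\e^{h_0s}D$. The constant in the $O$ term does not appear in the conclusion.

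\emph{Step 1: the effect of the delay.}
Fix a controller and define
\[
\chi_\theta(s)=\det\begin{pmatrix}sI-A_c&-B_c\Psi\\-C_c&b(\tau,s)-\rho a(\tau,s)-\inner F\Psi\end{pmatrix}.
\]
This function is entire in $s$ and affine in $\theta$. Each zero $s$ gives a nonzero closed-loop solution proportional to $\e^{st}$. For large $|s|$,
\[
\chi_\theta=\det(sI-A_c)\big(b_\theta-\rho a(\tau,s)-\inner{F_s}\Psi\big),
\]
where $F_s$ is bounded in $L^2$ and independent of $\theta$.

As $\re s\to\infty$, we have $\Psi=O(\e^{-h_0\re s})$ on $[0,\tau/2]$. The same bound holds for $\Psi_1$ on $[\tau/2,\tau]$, because $h(y)+y-\ell\ge h_0$ there. On that interval $\Psi_2=\e^{-sh}b_\theta$. Thus
\[
\chi_\theta=\det(sI-A_c)\big(\Pi(s)b_\theta+O(\e^{-h_0\re s})\big),\qquad\Pi=1-\int_{\tau/2}^\tau F_{s,2}\e^{-sh}dy\to1,
\]
uniformly in $\im s$.

Let $\Theta$ be the set of $\theta$ for which $\chi_\theta$ has no zero in $\re s>0$. It contains all stabilized parameters. It is compact by Hurwitz's theorem, since no $\chi_\theta$ vanishes identically. For $\theta,\theta'\in\Theta$, put $R=\chi_{\theta'}/\chi_\theta$ and $R_0=b_{\theta'}/b_\theta$. Lemma~\ref{lm:fam}(b) gives
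\begin{equation}\label{eq:delay}
R-R_0=O(\e^{-h_0\re s}).
\end{equation}
If $\Theta$ has normalized measure less than $\e^{-m^2}$, the first assertion holds. Assume from now on that its normalized measure is at least $\e^{-m^2}$.

\emph{Step 2: normalization by averaging.}
Fix $s$ with $\re s>0$. Write $\chi_\theta(s)=d+\sum_j\theta_jd_j$, and let $T>0$ be its maximum modulus on the cube. For $0<\varepsilon<1/2$, the set $\{|\chi_\theta(s)|\le\varepsilon T\}$ has normalized measure at most $4n\varepsilon$. Indeed, if some $|d_j|\ge T/(4n)$, integrate in $\theta_j$ first. Otherwise $|\chi_\theta(s)|\ge T/2$ on the whole cube. The bound is trivial for $\varepsilon\geq1/2$.

Under the uniform probability on $\Theta$, the nonnegative variable $\ln(T/|\chi_\theta(s)|)$ therefore exceeds $t$ with probability at most $4n\e^{m^2-t}$. Its mean is at most $m^2+\ln(4n)+1\le2m^2$.

The average of $\ln|\chi_\theta|$ over $\Theta$ is harmonic on $\re s>0$. It equals $\ln|\mathcal G|$ for some zero-free holomorphic function $\mathcal G$. The functions $\widetilde\chi_\theta=\chi_\theta/\mathcal G$ then satisfy
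\begin{equation}\label{eq:norm}
1\le\max_{\theta\in\Theta}|\widetilde\chi_\theta(s)|\le\e^{2m^2}\qquad(\re s>0).
\end{equation}

\emph{Step 3: a polynomial bound on $\ln|R|$.}
The function $\widetilde\chi_{\theta'}-R_0\widetilde\chi_\theta=\widetilde\chi_\theta(R-R_0)$ is bounded by $3\e^{2m^2}$ on $\re s\ge\Lambda_1m$. By~\eqref{eq:delay} and (P), it is bounded by $1/2$ on $\re s\ge m^3$. At each such $s$, choose $\theta'$ attaining the maximum in~\eqref{eq:norm}. This shows that $|\widetilde\chi_\theta(s)|\ge1/4$ for every $\theta\in\Theta$.

The function $k_\theta=2m^2-\ln|\widetilde\chi_\theta|$ is nonnegative and harmonic on $\re s>0$, and it is at most $3m^2$ on $\re s\ge m^3$. Harnack's inequality in a half-plane states that $k_\theta(x+i\omega)\le(X/x)k_\theta(X+i\omega)$ for $0<x\le X$. Hence
\[
\big|\ln|R|\big|=|k_\theta-k_{\theta'}|\le3m^5\le m^6\qquad(\re s\ge1).
\]

\emph{Step 4: a constant bound on $R$.}
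Let $\log R$ be the holomorphic logarithm on $\re s>0$ that is principal for large $\re s$. Put
\[
E=\exp(m^{-6}\log R)-1,\qquad E_0=\exp(m^{-6}\log R_0)-1,
\]
with the principal logarithm of $R_0$. Then $|E|\le4$ on $\re s\ge1$, and $|E_0|\le2\e^{-\ell m/3}$ on $\re s\ge\Lambda_1m$. By~\eqref{eq:delay}, principle (P) applies to $E-E_0$. It gives
\[
|E|\le2\e^{-\ell m/3}+5\e^{-h_0m}\qquad(\re s\ge(\Lambda_1+1)m).
\]
The three-lines theorem on $1\le\re s\le(\Lambda_1+1)m$ now gives $|E|\le C\e^{-cm}$ on $\re s\ge m/4$. For large $m$ it follows that $|R|=|1+E|^{m^6}\le2$ there.

The function $D=b_{\theta'}-Rb_\theta$ is therefore bounded by $3q_1\e^{2\ell m}$ on $\re s\ge m/4$. For large $\re s$ it equals $b_\theta(R_0-R)$. A last use of (P) yields
\begin{equation}\label{eq:D}
|D(s)|\le3q_1\e^{2\ell m-h_0m/4}\qquad(\re s\ge m/2).
\end{equation}

\emph{Step 5: interpolation at the unstable zeros.}
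Let $s_1,\dots,s_n\in[m,3m]$ be distinct zeros of $b_\theta$. By~\eqref{eq:f} and~\eqref{eq:b},
\[
D(s_i)=a(\ell,s_i)\e^{-\ell m}\widehat\psi(s_i)P_{\theta-\theta'}(s_i/m).
\]
Let $(\tilde a,\tilde b)$ solve~\eqref{eq:ode} for the parameter $\theta$, with initial value $(1,0)$. The Wronskian is $\tilde ab-a\tilde b=\e^{-sy}$. At $y=2\ell$ this gives $1/a(\ell,s_i)=-\e^{\ell s_i}\tilde b(2\ell,s_i)$. So the polynomial $P_{\theta-\theta'}$, of degree less than $n$, interpolates
\[
Y(z)=-\e^{\ell m(z+1)}\,\tilde b(2\ell,mz)\,D(mz)/\widehat\psi(mz)
\]
at the points $z_i=s_i/m\in[1,3]$. On the disc $|z-2|\le3/2$ we have $|\widehat\psi(mz)|\ge14^{-n-2}$. By~\eqref{eq:D} and Lemma~\ref{lm:ode}(a), $Y$ is holomorphic near this disc and satisfies on it
\[
|Y|\le3q_114^{n+2}\e^{17\ell m/2-h_0m/4}.
\]
With $\pi_n(z)=\prod_i(z-z_i)$, Hermite's formula reads
\[
P_{\theta-\theta'}(z)=\frac1{2\pi i}\oint_{|\xi-2|=3/2}\frac{Y(\xi)}{\pi_n(\xi)}\,\frac{\pi_n(\xi)-\pi_n(z)}{\xi-z}\,d\xi .
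\]
Here $|\pi_n(\xi)|\ge2^{-n}$, and for $|z|=1$ the divided difference has modulus at most $n4^{n-1}$. Cauchy's estimate for the coefficients and $n\le\ell m/20$ give, for large $m$,
\[
\max_j|\theta_j-\theta_j'|\le n8^n\sup|Y|\le\e^{9\ell m-h_0m/4}=\e^{-h_0m/8}.
\]
This holds for all $\theta,\theta'\in\Theta$. So $\Theta$ has normalized measure at most $\e^{-h_0mn/8}\le\e^{-cm^2}$.

Finally, take $m=cM$, so that the test plants lie in $\mathcal A_M$. The sets $\Theta$ associated with the entries of a table must cover the cube. This proves the bound on $N_{\rm dyn}$, and Theorem~\ref{th:up} completes~\eqref{eq:main}.
\end{pf}

\begin{rem}
More smoothness does not change the order. Suppose that $\lambda,\mu\in\mathcal C^k$ for a fixed $k\ge1$, and define $\mathcal A_M$ with the $\mathcal C^k$ norm. The upper bound passes to this smaller class. The proof of the lower bound applies with $n+k+1$ convolution factors in $\psi$. So~\eqref{eq:main} still holds, with constants that also depend on $k$.
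\end{rem}

\section{Event-triggered gain scheduling from a table}\label{sec:et}
Let the couplings in~\eqref{eq:sys} now depend on time. With $L\ge\e$ as in~\eqref{eq:dec}, set $t_0=0$ and
\begin{equation}\label{eq:trig}
t_{j+1}=\inf\Big\{t>t_j:\ \max_\pm\|\sigma^\pm(t,\cdot)-\sigma^\pm(t_j,\cdot)\|_\infty\ge\frac\nu{4L}\Big\},
\end{equation}
where $\inf\emptyset=\infty$. On $[t_j,t_{j+1})$ apply the gain $F[\sigma(t_j,\cdot)]\in\mathcal F_M$. Its index has $O(M^2)$ bits.

\begin{thm}\label{th:et}
In the setting of Theorem~\ref{th:up}, suppose that $\sigma(t,\cdot)\in\mathcal A_M$ for all $t$, and that
\[
\|\sigma^\pm(t,\cdot)-\sigma^\pm(t',\cdot)\|_\infty\le l_\sigma|t-t'|,\qquad l_\sigma\le\frac{\nu^2}{16L\ln L}.
\]
Then the rule~\eqref{eq:trig} gives $t_{j+1}-t_j\ge4\ln L/\nu$, and the closed loop satisfies $\|w(t)\|\le L\e^{-\nu t/2}\|w(0)\|$.
\end{thm}
\begin{pf}
The Lipschitz bound gives the dwell time. On $[t_j,t_{j+1})$ the system is a perturbation of the frozen closed loop by an operator of norm at most $\nu/(4L)$. It has a unique mild solution, and~\eqref{eq:dec} with Gronwall's inequality gives
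\[
\|w(t)\|\le L\e^{-3\nu(t-t_j)/4}\|w(t_j)\|.
\]
On each complete interval, $L\e^{-\nu(t_{j+1}-t_j)/4}\le1$. Multiplying these estimates proves the claim.
\end{pf}

\begin{rem}
When the couplings are constant in time, neither~\eqref{eq:trig} nor the triggers of~\cite{ZAEY} fire after $t_0$. The first gain must then stabilize the plant, so Theorem~\ref{th:low} applies. In particular, consider a DeepONet with a fixed trunk and $P$ branch outputs, each stored on $B$ bits. It produces at most $2^{PB}$ gains. If it stabilizes all of $\mathcal A_M$ under one of these triggers, then $PB\ge cM^2$, however it is trained. The lower bound does not cover nonlinear controllers, or schedulers that keep switching on a frozen plant.
\end{rem}

\section{Example: a table of approximate backstepping gains}\label{sec:ex}
The gain approximated in~\cite{ZAEY} is
\[
F_{\rm bs}(\sigma)=(\rho K^{uu}-K^{vu},\ \rho K^{uv}-K^{vv})(1,\cdot),
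\]
where $K$ is the kernel of the backstepping transformation $w\mapsto w+\int_0^xKw$. Its second row is the solution of~\eqref{eq:ker} with $g=0$. More precisely, $\lambda(\xi)K^{vu}(x,\xi)=\alpha(y(\xi),t)$ and $\mu(\xi)K^{vv}(x,\xi)=\beta(y(\xi),t)$, with $t=\int_\xi^x1/\mu$. If $\sigma^+=0$, the first row has zero data and vanishes. In that case $F_{\rm bs}=-G$ in the coordinate $y$, with $G$ as in~\eqref{eq:id}.

\begin{prop}\label{pr:bs}
Under Assumption~\ref{as}, for large $M$, there are at least $\exp(\e^{cM})$ plants in $\mathcal A_M$ whose backstepping gains are pairwise at $L^2$ distance at least $\e^{cM}$. Hence any set that approximates every $F_{\rm bs}(\sigma)$, $\sigma\in\mathcal A_M$, with error less than $\frac12\e^{cM}$ has at least $\exp(\e^{cM})$ elements.
\end{prop}
\begin{pf}
Let $y_1=3\tau/4$, $h_1=h(y_1)/2$ and $I=[y_1,y_1+h_1]$. For $y\in I$ we have $h_1\le h(y)\le\tau/4$, and $y+h(y)$ lies to the right of $I$. Fix a smooth $\zeta$ equal to $1$ on $[0,\tau/4]$ and to $0$ on $[\tau/2,\infty)$. For a smooth $\varphi$ supported in $I$, take
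\[
p=0,\qquad r=(m/q)\zeta+m\varphi-\varphi' .
\]
In~\eqref{eq:ker} with $g=0$, the function $\beta$ depends only on $t$. For $t\le\tau/4$ it satisfies $\beta=m+m\int_0^t\beta$, so $\beta=m\e^{mt}$. For $y\in I$ this gives
\[
\alpha(y,h(y))=\int_y^{y+h(y)}(m\varphi-\varphi')(\eta)\,m\e^{m(y+h(y)-\eta)}d\eta=m\e^{mh(y)}\varphi(y).
\]
Divide $I$ into $d=\lfloor\e^{h_1m/3}\rfloor$ equal intervals. On each one, let $\varphi$ be either zero or a rescaled copy of a fixed bump, of height $d^{-2}$. All $2^d$ choices satisfy $\|\varphi\|_{\mathcal C^2}\le C$, so $\|r\|_{\mathcal C^1}\le Cm$. Two different choices give gains at distance at least $c\,\e^{h_1m}d^{-5/2}\ge c\,\e^{h_1m/6}$. Take $m=cM$.
\end{pf}

All of these plants are stabilized from the table $\mathcal F_M$. Identifying an approximation of the backstepping gain takes at least $\e^{cM}$ bits in the worst case, while identifying a stabilizing gain takes $O(M^2)$.

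\section{Conclusion}\label{sec:con}
For $2\times2$ hyperbolic systems under Assumption~\ref{as}, with couplings of $\mathcal C^1$ norm at most $M$, the smallest table of stabilizing linear time-invariant controllers has $\exp(\Theta(M^2))$ entries as $M\to\infty$. Static gains of polynomial size attain this order, and controller dynamics cannot improve it. Approximating the backstepping gain requires exponentially more information.

The constants are not optimized, and we do not know whether $M^{-2}\ln N(M)$ converges. We have also not shown that an index can be computed, or a gain recovered from it, in time polynomial in $M$. The gain of Lemma~\ref{lm:gain}, however, is explicit: it comes from the usual kernel equations with an added boundary source. Whether it is an easier training target for a neural operator than the backstepping gain remains to be tested.

\end{document}
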